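# The Critical Dimension of $(\epsilon,u)$-Adaptivity in Heavy-Tailed Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In heavy-tailed bandits, the losses have absolute moments of order $1+\epsilon$ bounded by a constant $u$. With unrelated arms, a sign condition on the optimal arm, called truncated non-negativity, lets a learner attain the minimax regret without knowing $\epsilon$ or $u$. We determine what this condition yields in $d$-dimensional linear bandits with $K$ actions and horizon $T$. If it holds for the optimal action only, adaptation has a polynomial price already in dimension two. If it holds for all actions, as it does for non-negative losses, the answer depends on the dimension. For $d\le7$, one algorithm attains regret $\widetilde O((uT)^{1/(1+\epsilon)})$ for all $\epsilon$ and $u$. For every $d\ge8$ this is impossible, and the optimal finite-variance rate on large action sets becomes $T^{2(d-3)/(3d-5)}$. These statements follow from a characterization of all the worst-case guarantees that an algorithm can satisfy simultaneously over $\epsilon$. It is tight in $K$, $T$ and $u$, up to a factor $O(d^2\log^{9/2}T)$.

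## 1 Introduction

We study regret minimization in *stochastic linear bandits* with *heavy-tailed* losses. A learner is given a set $\mathcal A\subset\mathbb R^d\setminus\{0\}$ of $K\ge2$ actions and a horizon $T\ge2$. In round $t$, it selects $a_t\in\mathcal A$ and observes a fresh loss drawn from $\nu_{a_t}$. The mean of $\nu_a$ is $\mu(a)=\langle a,\theta\rangle$ for an unknown $\theta\in\mathbb R^d$. With $\mu^*=\min_{a}\mu(a)$ and $\Delta(a)=\mu(a)-\mu^*$, the *regret* of an algorithm on the instance $\boldsymbol\nu=(\nu_a)_{a\in\mathcal A}$ is
$$R_T(\mathtt{Alg},\boldsymbol\nu)=\mathbb E\Big[\sum_{t=1}^T\Delta(a_t)\Big].$$

Following Bubeck et al. (2013), we require $\mathbb E_{X\sim\nu_a}|X|^{1+\epsilon}\le u$ for all $a$, where $\epsilon\in(0,1]$. Throughout, we write
$$\alpha=\frac{\epsilon}{1+\epsilon}\in\Big(0,\frac12\Big],\qquad \sigma_\epsilon(\boldsymbol\nu)=\max_{a\in\mathcal A}\big(\mathbb E_{X\sim\nu_a}|X|^{1+\epsilon}\big)^{\frac1{1+\epsilon}}\le u^{\frac1{1+\epsilon}}.$$
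A learner that knows $(\epsilon,u)$ can achieve regret $\widetilde O(d\,(uT)^{1-\alpha})$, however large $K$ is (Shao et al., 2018). These parameters describe rare events, so they are seldom available. We call an algorithm *adaptive* if it does not use them.

For unrelated arms, adaptation is costly in general (Genalti et al., 2024; Genalti and Metelli, 2026). It becomes free under a condition of Huang et al. (2022). A law $\nu$ is *truncated non-negative* (TN) if
$$\mathbb E_{X\sim\nu}\big[X\mathbb 1_{\{|X|>M\}}\big]\ge0\qquad\text{for all }M\ge0 .$$
We consider two ways of imposing this condition.

**Assumption 1 (TN optimal action).** *Some optimal action has a TN law.*

**Assumption 2 (TN actions).** *Every action has a TN law.*

Both imply $\mu^*\ge0$, by taking $M=0$. Assumption 2 holds whenever losses are non-negative, as with delays, running times and insurance claims.

Under Assumption 1, adaptive algorithms for unrelated arms attain $\widetilde O(K^\alpha(uT)^{1-\alpha})$ (Huang et al., 2022; Chen et al., 2025). A linear learner can therefore either use $(\epsilon,u)$ and avoid the factor $K^\alpha$, or ignore linearity and avoid $(\epsilon,u)$. To our knowledge, whether it can do both has remained open.

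**Research Question 1.** *Under truncated non-negativity, can an adaptive linear bandit algorithm attain regret $\widetilde O(\mathrm{poly}(d)\,(uT)^{1-\alpha})$?*

**Research Question 2.** *When it cannot, which regret guarantees are attainable?*

**Original Contributions.** We answer both questions under both assumptions.

- In Section 3, we show that the guarantees of every algorithm lie above one member of a one-parameter family of regret profiles (Theorem 1).
- In Section 4, we give two tools. The first is a data-driven lower confidence bound (Lemma 2). The second is a geometric lemma that extends one-sided information from a few actions to all actions (Lemma 3).
- In Section 5, we present `AuditElim`, which attains every profile in the family up to a factor $O(d^2\log^{9/2}T)$ (Theorem 4). This gives the price of adaptivity (Corollary 5). Under Assumption 1, the answer to Research Question 1 is negative for all $d\ge2$. Under Assumption 2, it is positive exactly when $d\le7$ (Corollary 6).

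All proofs are in Appendix B.

## 2 Related Works

Table 1 compares the closest results with ours.

| Work | Model | Tuned with | Condition | Regret divided by $u^{1-\alpha}$ |
|---|---|---|---|---|
| Shao et al. (2018) | linear | $\epsilon,u$ | none | $T^{1-\alpha}$ |
| Huang et al. (2022); Genalti et al. (2024); Chen et al. (2025) | unrelated arms | neither | Ass. 1 | $K^\alpha T^{1-\alpha}$ |
| Genalti and Metelli (2026) | unrelated arms | $\epsilon$ | none | $K^{\frac\alpha{1+\alpha}}T^{\frac1{1+\alpha}}$ |
| **This work** (tight) | linear, $d\ge2$ | $\epsilon$ | Ass. 1 | $T^{1-\alpha}\min\{K,T^{\frac1{1+\alpha}}\}^{\alpha^2}$ |
| **This work** (tight) | linear, $d\ge4$ | $\epsilon$ | Ass. 2 | $T^{1-\alpha}\min\{K,T^{\frac1{1+\alpha+\lambda}}\}^{(\alpha^2-\lambda(1-\alpha))_+}$ |
| **This work** | linear, $d\le7$ | neither | Ass. 2 | $T^{1-\alpha}$ |

*Table 1: Leading terms, without factors polynomial in $d$ and logarithms. Here $\lambda=2/(d-3)$. Theorems 1 and 4 also cover unknown $\epsilon$ in higher dimensions.*

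Heavy-tailed linear bandits were introduced by Medina and Yang (2016), and Shao et al. (2018) obtained the optimal exponent of $T$. Later work treats finite action sets (Xue et al., 2020), one-pass updates (J. Wang et al., 2025) and the dependence on $d$ (Tajdini et al., 2025). These algorithms are tuned with the moment parameters. Zhao et al. (2025) study adversarial linear losses. They observe that the multi-armed techniques based on truncated non-negativity do not extend directly, and they design algorithms that avoid the condition.

For unrelated arms, Genalti et al. (2024) prove that the known-parameter rate is unattainable without assumptions. Under the reward version of Assumption 1, they build an optimistic index from a trimmed mean with a data-driven threshold. Lemma 2 is a variant of their estimator. Genalti and Metelli (2025) ask for the best adaptive rates and for the assumptions that restore the known-parameter rates. For unrelated arms, Genalti and Metelli (2026) answer the first question and Do and Nguyen (2026) address the second, through a condition on the optimal arm. We show that in the linear model even non-negativity of the optimal action's losses is insufficient.

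## 3 Minimax Lower Bounds for Adaptive Linear Bandits

We treat the two assumptions together through an exponent $\lambda$:
$$\lambda=0\ \text{ under Assumption 1, with }d\ge2;\qquad \lambda=\frac2{d-3}\ \text{ under Assumption 2, with }d\ge4. \tag{1}$$
Action sets of smaller dimension can be padded with zero coordinates. The *normalized regret* of an algorithm on $\mathcal A$ is
$$\rho_\epsilon(\mathtt{Alg},\mathcal A)=\sup_{\boldsymbol\nu}\frac{R_T(\mathtt{Alg},\boldsymbol\nu)}{\sigma_\epsilon(\boldsymbol\nu)},$$
where $\boldsymbol\nu$ ranges over the instances that satisfy the assumption and have $0<\sigma_\epsilon(\boldsymbol\nu)<\infty$. Thus $\rho_\epsilon\le B$ means that the regret is at most $u^{1-\alpha}B$ for every $u$. For a real *budget* $n\in[1,T]$, define
$$\Phi_\epsilon(n)=T^{1-\alpha}+N^\alpha n^{1-\alpha}+\frac{T}{N^{\lambda}n^{\alpha}},\qquad N=\min\{n,K\}. \tag{2}$$

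**Theorem 1 (Minimax lower bound).** *There is a universal constant $c>0$ with the following property. In either case of (1), and for every $K\ge2$, there is a set $\mathcal A\subset\mathbb R^d$ of $K$ actions such that, for every $T\ge2$ and every algorithm, some $n\in[1,T]$ satisfies*
$$\rho_\epsilon(\mathtt{Alg},\mathcal A)\ge c\,\Phi_\epsilon(n)\qquad\text{for all }\epsilon\in(0,1].$$
*Under Assumption 2, the proof uses only non-negative losses.*

The first term of (2) is the known-parameter rate. The second is the cost of spending $n$ rounds on actions that look suboptimal. The third is the cost of spending no more than that. The theorem applies in particular to algorithms tuned with $\epsilon$. The hard instances have $1\le\sigma_\epsilon\le64T^{5/2}$, so allowing factors logarithmic in $u$ does not change the exponents.

To see where the number seven comes from, take $\epsilon=1$ and $K$ large. Let one safe action have loss $1$. Index the other actions by points $x$ of the unit ball of $\mathbb R^{d-3}$, and give each of them loss $2$. An algorithm with regret about $\sqrt T$ plays them about $n=\sqrt T$ times. It therefore misses a ball of radius about $n^{-1/(d-3)}$ around some point $x_0$.

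Now replace their mean by a multiple of $n^\lambda\|x-x_0\|^2$, which is linear in the features $(1,x,\|x\|^2)$. Outside the missed ball the means only increase, and the increase can be hidden in positive spikes of probability $1/n$. The algorithm then suffers linear regret on an instance of scale $n^{\lambda+1/2}$. Its normalized regret is about $T^{3/4-\lambda/2}$, which exceeds $\sqrt T$ exactly when $d>7$.

## 4 Empirical Lower Confidence Bounds and Anchored Nets

### 4.1 A Lower Confidence Bound with Empirical Threshold

Let $X_1,\dots,X_m,X_1',\dots,X_m'$ be i.i.d. with mean $\mu$, and let $\iota>0$. Define
$$\widehat M=\inf\Big\{M>0:\sum_{j=1}^m\min\Big\{\frac{(X_j')^2}{M^2},1\Big\}\le3\iota\Big\},\qquad L=\frac1m\sum_{j=1}^mX_j\mathbb 1_{\{|X_j|\le\widehat M\}}-\frac{6\iota\widehat M}{m}. \tag{3}$$

**Lemma 2 (Adaptive lower confidence bound).** *Suppose $\mathbb E|X_1|^{1+\epsilon}\le\sigma^{1+\epsilon}$. With probability at least $1-4e^{-\iota}$, we have $|L-\mu|\le15\sigma(\iota/m)^\alpha$ and, if the law is TN, also $L\le\mu$.*

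The threshold equation is due to L. Wang et al. (2021). Genalti et al. (2024) combined it with sample splitting and the sign of the trimming bias, and our proof follows their bracketing of the threshold. The version in (3) allows $\widehat M=0$, so it needs no minimum number of non-zero samples.

### 4.2 Anchored Nets

Lemma 2 certifies one side of a mean. Linear extrapolation uses coefficients of both signs, so it does not preserve such certificates. The next lemma says how many actions must be certified directly.

**Lemma 3 (Anchored nets).** *There is a universal constant $C_0\ge1$ with the following property. Let $d\ge4$, let $\mathcal S\subset\mathbb R^d$ be finite and non-empty, let $z\in\mathbb R^d\setminus\{0\}$, and let $Q\ge1$ be real. There is $\mathcal N\subseteq\mathcal S$ with $|\mathcal N|\le Q$ such that every linear function $g$ with $g(z)=0$ satisfies*
$$\max_{\mathcal S}g\le2\max_{\mathcal N\cup\{0\}}g+C_0\sqrt d\,Q^{-\frac2{d-3}}\max_{\mathcal S}|g|. \tag{4}$$

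Classical polytope approximation in $\mathbb R^d$ has error of order $Q^{-2/(d-1)}$ (Dudley, 1974; Bronshteyn and Ivanov, 1975). The *anchor* $z$ removes one dimension, and the factor $2$ removes another. Both gains are needed to match Theorem 1.

We let $\mathrm{Net}(\mathcal S,z,Q)$ be $\mathcal S$ itself if $|\mathcal S|\le Q$, and a set given by Lemma 3 otherwise.

## 5 An $(\epsilon,u)$-Adaptive Approach for Heavy-Tailed Linear Bandits

### 5.1 The `AuditElim` Algorithm

`AuditElim` runs phased elimination with a guessed noise level. A wrong guess may eliminate the optimal action. After each phase, the algorithm therefore *audits* its earlier eliminations by sampling nets anchored at the current best action. It doubles the guess when no linear function fits the answers.

A *query of size $m$* plays an action $2m$ times and returns $L$ from (3), with $\iota=\log(4T^2)$. A *spanner* of a finite set $\mathcal S\subset\mathbb R^d$ is a subset of at most $d$ elements that generates every element of $\mathcal S$ with coefficients in $[-1,1]$. One always exists (Awerbuch and Kleinberg, 2008).

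Given the budget $n$, let $N=\min\{n,K\}$ and $m_*=n/N$. Since $m_*<T$ and $1\le N\le T/m_*$, there is $\beta\in[0,1]$ with $(T/m_*)^\beta=N$. For $0\le j\le J=\lfloor\log_2T\rfloor$, set
$$m_j=2^j,\qquad N_j=\min\{N,(T/m_j)^\beta\},\qquad n_j=m_jN_j. \tag{5}$$

> **Algorithm 1: `AuditElim`$(n)$.** Execution stops when $T$ rounds have been played.
>
> **Main loop.** Fix a spanner of $\mathcal A$. For $w=1,2,4,\dots$:
>
> - Query each element of this spanner with size $w$. Let $s$ be the largest absolute value of the answers.
> - If $s>0$, call $\mathrm{Run}(2^\ell s)$ for $\ell=0,1,\dots,2J+2$, in this order.
>
> **$\mathrm{Run}(\Gamma)$.** Set $r_j=\Gamma/n_j$, $\mathcal A_0=\mathcal A$, and $\Theta=\{f\text{ linear}:|f|\le r_0\text{ on }\mathcal A\}$. A *level-$i$ query* of $a$ with answer $L$ replaces $\Theta$ by $\{f\in\Theta:|f(a)-L|\le r_i\}$. The run *aborts* as soon as $\Theta$ is empty. For phases $j=0,1,\dots$:
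>
> 1. *Estimate.* Make a level-$j$ query of size $\lceil n_j\rceil$ to each element of a spanner of $\mathcal A_j$.
> 2. *Eliminate.* Let $f_j$ be the element of $\Theta$ of least norm, let $z_j\in\arg\min_{\mathcal A_j}f_j$, and set
> $$\mathcal A_{j+1}=\{a\in\mathcal A_j:f_j(a)\le f_j(z_j)+11dr_j\}.$$
> 3. *Audit.* For each $i=0,\dots,j$, make a level-$i$ query of size $m_i$ to each element of $\mathrm{Net}(\mathcal A_i,z_j,N_i)$.

The only inputs are $\mathcal A$, $T$ and $n$. The algorithm is the same under both assumptions.

### 5.2 Regret Analysis

**Theorem 4 (Regret of `AuditElim`).** *There is a universal constant $C$ such that, in either case of (1), for every action set, every $n\in[1,T]$, every $\epsilon\in(0,1]$ and every instance satisfying the assumption,*
$$R_T(\mathtt{AuditElim}(n),\boldsymbol\nu)\le C\,d^2(\log T)^{9/2}\,\sigma_\epsilon(\boldsymbol\nu)\,\Phi_\epsilon(n).$$

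The guess $\Gamma$ may remain too small forever, because the tails may never show up in the data. The proof shows that a passed audit still bounds the true gaps of the surviving actions in terms of the true scale.

By Theorems 1 and 4, for every algorithm there is a single budget at which `AuditElim` is as good for all $\epsilon$ at once. The comparison is in the worst case over action sets and up to a factor $O(d^2\log^{9/2}T)$. Below, $\approx$ denotes equality up to such a factor.

**Corollary 5 (Price of adaptivity).** *Fix $\epsilon$ and let $\kappa=\alpha^2-\lambda(1-\alpha)$. In either case of (1),*
$$\sup_{\mathcal A\subset\mathbb R^d,\,|\mathcal A|=K}\ \inf_{\mathtt{Alg}}\ \rho_\epsilon(\mathtt{Alg},\mathcal A)\approx T^{1-\alpha}\min\big\{K,T^{\frac1{1+\alpha+\lambda}}\big\}^{\max\{\kappa,0\}}.$$
*In particular, under Assumption 2, not knowing $u$ has no polynomial price if and only if $d\le3+2(1+\epsilon)/\epsilon^2$.*

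Under Assumption 1 with finite variance, the rate is $\min\{K^{1/4}\sqrt T,T^{2/3}\}$. Linearity thus improves on the $\sqrt{KT}$ of unrelated arms, but a polynomial dependence on $K$ remains even in the plane.

**Corollary 6 (Critical dimension).** *Under Assumption 2:*

1. *If $d\le7$, then `AuditElim` with $n=\max\{\sqrt T,T/K\}$ has regret $O\big((uT)^{1/(1+\epsilon)}\log^{9/2}T\big)$ for all $\epsilon$ and $u$. The constant is universal.*
2. *If $d\ge8$ and $K\ge T$, there is an action set on which every algorithm has $\rho_1\ge c\,T^{2(d-3)/(3d-5)}$, even with non-negative losses. This exponent is attained by `AuditElim`.*

The finite-variance exponent is $1/2$ at $d=7$ and $10/19$ at $d=8$. As $d$ grows it tends to $2/3$, which is the exponent for unrelated arms with no sign condition (Genalti and Metelli, 2026).

## 6 Conclusions

We characterized the worst-case regret of heavy-tailed linear bandits with unknown moment parameters under truncated non-negativity. Imposed on the optimal action alone, the condition leaves a polynomial price in every dimension $d\ge2$. Imposed on all actions, it makes adaptation free up to dimension seven and no further.

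Three questions remain: (i) the exact polynomial factor in $d$; (ii) the frontier of an individual action set; (iii) the critical dimension when action sets change over time or losses are adversarial.

## Appendix A. Additional Related Works

**Lower bounds for adaptation.** Hiding a change of mean in a rare large observation is the device of Hadiji and Stoltz (2023), Genalti et al. (2024) and Genalti and Metelli (2026). Hiding an optimum in one of many small regions appears in work on unknown smoothness (Locatelli and Carpentier, 2018; Hadiji, 2019), where it also produces a one-parameter frontier. Theorem 1 combines the two under the constraints of linearity and non-negativity.

**Elimination and convex approximation.** Phased elimination is standard in linear bandits (Lattimore and Szepesvári, 2020). Counting boundary points by packing the sums of a point and its normal is the idea of Dudley (1974) and Bronshteyn and Ivanov (1975). In Lemma 3 we pack two-dimensional parallelograms in place of these sums.

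## Appendix B. Proofs and Derivations

### B.1 Lower Bound

**Proof of Theorem 1.**

**Part I: The action sets.** We construct $\mathcal A=\{z\}\cup\mathcal B$ with $|\mathcal B|=K-1$. For each integer $1\le Q\le K-1$, we need linear functions $f_0,\dots,f_Q$ and disjoint sets $\mathcal D_1,\dots,\mathcal D_Q\subseteq\mathcal B$. With $H=32Q^\lambda$, they must satisfy the following for all $1\le i\le Q$.

- (a) $f_0(z)=f_i(z)=1$. On $\mathcal B$, we have $5/4\le f_0\le2$ and $0\le f_i\le H$.
- (b) $f_i\le f_0$ on $\mathcal D_i$. The minimum of $f_i$ over $\mathcal A$ is at most $3/4$ and is attained in $\mathcal D_i$.
- (c) Under Assumption 2 only: $f_i\ge f_0$ on $\mathcal B\setminus\mathcal D_i$.

*Under Assumption 1*, it suffices to take $d=2$. Choose distinct $x_1,\dots,x_{K-1}\in[1/2,1]$. Let $z=(0,1)$, $a(x)=(x,1+x^2)$ and $\mathcal B=\{a(x_i)\}_i$. Let $f_0$ be the second coordinate, $f_i=\langle\cdot,(-2x_i,1)\rangle$ and $\mathcal D_i=\{a(x_i)\}$. Then $f_i(a(x))=1-x_i^2+(x-x_i)^2$, which gives (a) and (b).

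*Under Assumption 2*, let $k=d-3$. Choose $x_1,\dots,x_{K-1}$ successively in the unit ball of $\mathbb R^k$ so that $\|x_i-x_j\|\ge i^{-1/k}$ for $j<i$. This is possible because $i-1$ balls of radius $i^{-1/k}$ have less total volume than the unit ball. Let $z=(1,0,\mathbf 0,0)$, $a(x)=(0,1,x,\|x\|^2)$ and $\mathcal B=\{a(x_i)\}_i$. There are linear functions that equal $1$ at $z$ and satisfy
$$f_0(a(x))=2,\qquad f_i(a(x))=8Q^{2/k}\|x-x_i\|^2 .$$
Let $\mathcal D_i=\{a(x)\in\mathcal B:\|x-x_i\|<Q^{-1/k}/2\}$. These sets are disjoint for $i\le Q$, and $\mathcal D_i$ is exactly the part of $\mathcal B$ where $f_i<2$. Hence (a), (b) and (c) hold.

**Part II: A dichotomy.** Fix an algorithm and write $\rho_\epsilon=\rho_\epsilon(\mathtt{Alg},\mathcal A)$. We claim that whenever $Q\le n\le T$, at least one of the following holds:
$$\text{(I)}\quad\rho_\epsilon\ge\frac{Q^\alpha n^{1-\alpha}}{1280}\ \text{ for all }\epsilon;\qquad\qquad\text{(II)}\quad\rho_\epsilon\ge\frac{T}{1280\,Q^\lambda n^\alpha}\ \text{ for all }\epsilon.$$

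Let $m=n/Q\ge1$. In each round draw fresh independent variables $U,V$, uniform on $[0,1]$. In every instance, $z$ has loss $1$. In instance $\boldsymbol\nu^0$, action $a\in\mathcal B$ has loss $Y_a=2m\mathbb 1_{\{U<f_0(a)/(2m)\}}$. In instance $\boldsymbol\nu^i$ with $i\ge1$, its loss is
$$2m\mathbb 1_{\{U<f_i(a)/(2m)\}}\ \text{ if }a\in\mathcal D_i,\qquad Y_a+n\big(f_i(a)-f_0(a)\big)\mathbb 1_{\{V<1/n\}}\ \text{ otherwise}.$$
Instance $\boldsymbol\nu^i$ has mean function $f_i$. In every instance an optimal action has non-negative losses, and under (c) all losses are non-negative. A variable equal to $y$ with probability $p$ and to $0$ otherwise has $L^{1+\epsilon}$ norm $|y|p^{1-\alpha}$. By Minkowski's inequality,
$$\sigma_\epsilon(\boldsymbol\nu^0)\le2m^\alpha,\qquad\sigma_\epsilon(\boldsymbol\nu^i)\le2m^\alpha+Hn^\alpha\le64Q^\lambda n^\alpha. \tag{6}$$

Let $F$ be the event that $\mathcal B$ is played at most $n/8$ times. If $\mathbb P_0(F)<1/2$, the regret on $\boldsymbol\nu^0$ is at least $\frac12\cdot\frac n8\cdot\frac14=\frac n{64}$. Then (6) gives (I).

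Suppose that $\mathbb P_0(F)\ge1/2$. Let $W_i$ count the plays of $\mathcal D_i$ among the first $\lfloor n/8\rfloor$ plays of $\mathcal B$. By disjointness, some $i$ has $\mathbb E_0W_i\le m/8$. Run the algorithm on $\boldsymbol\nu^0$ and $\boldsymbol\nu^i$ with the same variables $U,V$ and the same internal randomness.

Call a round of the run on $\boldsymbol\nu^0$ *bad* if the two instances assign different losses to the action played. Given the past and the action, this has probability $0$ for $z$, at most $1/m$ on $\mathcal D_i$, and at most $1/n$ elsewhere. So the probability that one of the first $\lfloor n/8\rfloor$ plays of $\mathcal B$ is bad is at most $\mathbb E_0W_i/m+1/8\le1/4$.

If $F$ occurs and none of those plays is bad, the two runs coincide. Hence $\mathbb P_i(F)\ge1/4$. On $F$, action $z$ is played at least $7T/8$ times, and its gap in $\boldsymbol\nu^i$ is at least $1/4$. The regret on $\boldsymbol\nu^i$ is thus at least $7T/128$. Since $128\cdot64/7<1280$, (6) gives (II).

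**Part III: Choosing the budget.** With $Q=1$ and $n=T$, both alternatives give $\rho_\epsilon\ge T^{1-\alpha}/1280$ for all $\epsilon$. This accounts for the first term of (2).

For integer $n$, let $Q_n=\min\{n,K-1\}$. Let $n$ be the largest integer in $[1,T]$ such that (I) holds for $(Q_n,n)$. The value $n=1$ qualifies by the preceding bound. With $N=\min\{n,K\}$ we have $Q_n\ge N/2$, which accounts for the second term.

If $n=T$, the third term is at most the first. Otherwise (II) holds for $(Q_{n+1},n+1)$. Since $Q_{n+1}\le2N$, $n+1\le2n$ and $\lambda+\alpha\le5/2$, this accounts for the third term. Averaging the three bounds proves the theorem. ∎

### B.2 Estimator and Nets

**Proof of Lemma 2.** The case $\sigma=0$ is trivial. For $M>0$, let $\widehat F(M)$ be the sum in the definition of $\widehat M$, and let $F(M)=\mathbb E\widehat F(M)$. Set $F(0)=m\mathbb P(X_1\ne0)$. Both functions are non-increasing, and $F$ is continuous on $[0,\infty)$ and vanishes at infinity.

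A sum $Z$ of independent $[0,1]$-valued variables satisfies $\mathbb Ee^{tZ}\le\exp((e^t-1)\mathbb EZ)$ for all real $t$. Markov's inequality with $t=\pm1$ gives
$$\mathbb EZ\le\iota\ \Rightarrow\ \mathbb P(Z>3\iota)\le e^{-\iota},\qquad\qquad\mathbb EZ=8\iota\ \Rightarrow\ \mathbb P(Z\le3\iota)\le e^{-\iota}.$$

Let $M_+=\sigma(m/\iota)^{1-\alpha}$. Since $\min\{x^2,1\}\le|x|^{1+\epsilon}$, we have $F(M_+)\le\iota$. Hence $\widehat M\le M_+$, except with probability $e^{-\iota}$.

Next, $F(\widehat M)\le8\iota$, except with probability $e^{-\iota}$. This is automatic if $F(0)\le8\iota$. Otherwise choose $M_->0$ with $F(M_-)=8\iota$. Except with probability $e^{-\iota}$, we have $\widehat F(M_-)>3\iota$, and so $\widehat M\ge M_-$.

Condition on $X_1',\dots,X_m'$ for which both conclusions hold, and write $M=\widehat M$. The inequality $F(M)\le8\iota$ yields
$$\mathbb P(|X_1|>M)\le\frac{8\iota}m,\qquad\mathbb E\big[X_1^2\mathbb 1_{\{|X_1|\le M\}}\big]\le\frac{8\iota M^2}m.$$
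Let $\mu_M=\mathbb E[X_1\mathbb 1_{\{|X_1|\le M\}}]$. By Bernstein's inequality, except with probability $2e^{-\iota}$, the trimmed mean in (3) differs from $\mu_M$ by at most
$$\sqrt{\frac{2\iota}m\cdot\frac{8\iota M^2}m}+\frac{4\iota M}{3m}\le\frac{6\iota M}m .$$
This also holds when $M=0$. Thus $0\le\mu_M-L\le12\iota M_+/m=12\sigma(\iota/m)^\alpha$. By Hölder's inequality, $|\mu-\mu_M|\le\sigma(8\iota/m)^\alpha\le3\sigma(\iota/m)^\alpha$. This proves the first claim. For a TN law, $\mu_M\le\mu$, which proves the second. ∎

**Proof of Lemma 3.** Let $D=d-1$, $k=d-3\ge1$ and $\tau=C_0Q^{-2/k}$.

**Part I: Normalization.** A linear $g$ with $g(z)=0$ depends only on the orthogonal projection onto $z^\perp$. If $\mathcal S$ projects to $\{0\}$, take $\mathcal N=\emptyset$. Otherwise we use John's theorem: an origin-symmetric convex body in dimension $D'$ has a linear image that lies in the unit ball and contains the ball of radius $1/\sqrt{D'}$.

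We may therefore identify the projection of $\mathcal S$ with a set $\mathcal X$ in the unit ball of $\mathbb R^D$ such that $\max_{x\in\mathcal X}|\langle v,x\rangle|\ge\|v\|/\sqrt D$ for all $v\in\mathrm{span}\,\mathcal X$. Each $g$ corresponds to one such $v$. Let $h(v)=\max_{x\in\mathcal X}\langle v,x\rangle$. By homogeneity, it suffices to find at most $Q$ points $x_i\in\mathcal X$ such that every unit $v\in\mathrm{span}\,\mathcal X$ satisfies
$$h(v)\le\tau\qquad\text{or}\qquad h(v)<2\langle v,x_i\rangle\ \text{ for some }i. \tag{7}$$
We then take one preimage in $\mathcal S$ of each $x_i$.

Select the points greedily. As long as some unit vector $v_j$ violates (7) for the points selected so far, add $x_j\in\mathcal X$ with $\langle v_j,x_j\rangle=h(v_j)$. Then
$$h(v_j)>\tau,\qquad\langle v_j,x_i\rangle\le h(v_j)/2\quad\text{for }i<j. \tag{8}$$
The selected points are distinct, so the process stops. It remains to count them.

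**Part II: Separation.** For $R\in\{1,\frac12,\frac14,\dots\}$ and $t\in\{\frac12,\frac14,\dots\}$, put index $i$ in class $(R,t)$ if
$$\|x_i\|\in(R/2,R]\qquad\text{and}\qquad s_i:=h(v_i)/R\in(t,2t].$$
Every index lies in one class, and non-empty classes have $t>\tau/(2R)$. Fix a class, write $y_i=x_i/R$, and define the parallelograms
$$P_i=\{ay_i+bv_i:a,b\in[1,26/25]\}.$$
For $i<j$ in the class, the difference between a point of $P_i$ and a point of $P_j$ is $p+q$, with $p=ay_i-a'y_j$ and $q=bv_i-b'v_j$. We have $\langle y_i,v_j\rangle\le s_j/2$ by (8), and $\langle y_j,v_i\rangle\le s_i$ by the definition of $h$. Since $(26/25)^2\le1.1$,
$$\langle p,q\rangle\ge s_i+s_j-1.1\,(s_j/2+s_i)=0.45s_j-0.1s_i\ge t/4.$$
Hence $\|p+q\|^2\ge4\langle p,q\rangle\ge t$. The open neighborhoods of radius $\sqrt t/2$ of the $P_i$ are therefore disjoint. They all lie in the ball of radius $3$.

**Part III: Counting.** Let $\omega_l$ be the volume of the unit ball of $\mathbb R^l$, so that $\omega_D/\omega_k=2\pi/D\le2\pi/3$.

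Suppose $t\le1/8$. The area of $P_i$ is
$$25^{-2}\sqrt{\|y_i\|^2-s_i^2}\ge25^{-2}\sqrt{3/16}\ge1/1500.$$
Its neighborhood contains the sum of $P_i$ and an open ball of radius $\sqrt t/2$ in the $k$-dimensional orthogonal complement of its plane. Comparing volumes, the size of the class is at most
$$\frac{1500\cdot3^D\omega_D}{\omega_k(\sqrt t/2)^k}\le30000\,(36/t)^{k/2}.$$
If $t>1/8$, each neighborhood contains a $D$-dimensional ball of radius $\sqrt t/2$. The size of the class is then at most $(36/t)^{D/2}\le288\,(36/t)^{k/2}$, so the same bound holds.

Sum first over $t>\tau/(2R)$ and then over $R\le1$. Both sums are geometric with ratio $2^{-k/2}\le2^{-1/2}$, and $(1-2^{-1/2})^{-2}\le12$. The number of selected points is thus at most $360000\,(72/\tau)^{k/2}$. With $C_0=72\cdot360000^2$, this is at most $(C_0/\tau)^{k/2}=Q$. ∎

### B.3 Regret Analysis

**Proof of Theorem 4.** Fix $\epsilon$ and let $\sigma=\sigma_\epsilon(\boldsymbol\nu)$. We may assume $0<\sigma<\infty$. Let $a^*$ be an optimal action with a TN law. For all $a$, we have $0\le\Delta(a)\le\mu(a)\le\sigma$. Define
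$$\bar\sigma=15\sigma\iota^\alpha,\qquad e(m)=\bar\sigma m^{-\alpha},\qquad\Gamma_*=\bar\sigma\big(T^{1-\alpha}+N^\alpha n^{1-\alpha}\big).$$
Note that $\sigma\le\bar\sigma$ and $2\bar\sigma\le\Gamma_*\le2\bar\sigma T$.

There are at most $T$ queries, and each uses fresh samples. Apply Lemma 2 conditionally on the history before each one. With probability at least $1-1/T$, every completed query of an action $a$ with size $m$ satisfies
$$|L-\mu(a)|\le e(m),\qquad\text{and}\qquad L\le\mu(a)\ \text{ if }\nu_a\text{ is TN}. \tag{9}$$
The complementary event contributes at most $\sigma$ to the regret. From now on we assume (9).

**Part I: The schedule.** From (5), $N_j\ge1$ and $n_{j+1}\le2n_j$, so $r_j\le2r_{j+1}$. A query of size at least $2^J$ takes more than $T$ rounds. Hence phase $J$ is never completed, and the main loop starts at most $J+1$ iterations. Set
$$\eta_j=\begin{cases}0&\text{if }N_j\ge K,\\ \min\{1,C_0\sqrt d\,N_j^{-\lambda}\}&\text{otherwise,}\end{cases}\qquad\qquad G=\max_{0\le j\le J}\eta_j\,e(n_j).$$
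We claim that
$$e(n_j)\le e(m_j)\le\frac{\Gamma_*}{n_j},\qquad\qquad G\le C_0\sqrt d\,\bar\sigma\max\{N^{-\lambda}n^{-\alpha},T^{-\alpha}\}. \tag{10}$$

If $m_j<m_*$, then $m_*>1$, so $N_j=N=K$ and $\eta_j=0$. Also $n_je(m_j)\le\bar\sigma Nm_*^{1-\alpha}=\bar\sigma N^\alpha n^{1-\alpha}$.

If $m_j\in[m_*,T]$, then $N_j=(T/m_j)^\beta$. Both $N_jm_j^{1-\alpha}$ and $N_j^{-\lambda}n_j^{-\alpha}$ are then constant multiples of powers of $m_j$. Each is at most the larger of its values at $m_*$ and at $T$. These values are $N^\alpha n^{1-\alpha}$ and $T^{1-\alpha}$ for the first, and $N^{-\lambda}n^{-\alpha}$ and $T^{-\alpha}$ for the second. This proves (10).

**Part II: The guesses.** If $\Gamma\ge\Gamma_*$, then (10) gives $r_j\ge e(m_j)$ for all $j$, and in particular $r_0\ge\sigma$. By (9), $\mu$ stays in $\Theta$, so the run never aborts.

The first guess of an iteration is $s\le\sigma+\bar\sigma\le\Gamma_*$. Every later guess is twice an aborted one. Therefore every run that starts has $\Gamma\le2\Gamma_*$.

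If an iteration of the main loop ends, then either $s=0$ or $T^2s\le2^{2J+2}s<\Gamma_*$. In both cases $s\le2\bar\sigma/T$. So when an iteration with $w\ge2$ starts, each element $b$ of the fixed spanner has $\mu(b)\le2\bar\sigma/T+e(w/2)$. The queries of size $w$ in the main loop then cost at most
$$2dw\big(2\bar\sigma/T+2\bar\sigma w^{-\alpha}\big)\le8d\Gamma_*.$$
For $w=1$ they cost at most $2d\sigma$. In total, the rounds outside runs cost at most $8d(J+1)\Gamma_*$.

**Part III: A passed audit bounds the true gaps.** Suppose a run completes phase $j$ without aborting. We show that
$$\Delta(a)\le\frac{123\,d\,\Gamma_*}{n_j}+dG\qquad\text{for all }a\in\mathcal A_{j+1}. \tag{11}$$

Take any $f$ that belongs to $\Theta$ at the end of phase $j$. Let $f^*=\min_{\mathcal A}f$ and $\xi=3d\Gamma_*/n_j$.

Let $i\le j$. On the spanner of $\mathcal A_i$, both $f$ and $f_i$ are within $r_i$ of the answers of step 1, and $\mu$ is within $e(n_i)$ of them. Hence
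$$|f-f_i|\le2dr_i,\qquad|f-\mu|\le dr_i+d\,e(n_i)\qquad\text{on }\mathcal A_i. \tag{12}$$
Since $\Gamma\le2\Gamma_*$, (10) and (12) give $|f-\mu|\le\xi$ on $\mathcal A_j$.

By (12) and the elimination rule,
$$f(a)>f(z_i)+7dr_i\ge f^*+7dr_i\qquad\text{for }a\in\mathcal A_i\setminus\mathcal A_{i+1}. \tag{13}$$
So a minimizer $\bar a$ of $f$ belongs to $\mathcal A_{j+1}$. For $a\in\mathcal A_{i+1}$ we have $f_i(a)-f_i(\bar a)\le11dr_i$, and so $f(a)\le f^*+15dr_i$ by (12). This has two consequences:
$$f\le f^*+30dr_i\ \text{ on }\mathcal A_i\ \text{ for all }i\le j,\qquad\qquad\mu\le f^*+11\xi\ \text{ on }\mathcal A_{j+1}. \tag{14}$$
The first uses $r_{i-1}\le2r_i$ for $i\ge1$, and $|f|\le r_0$ for $i=0$. The second uses $15dr_j\le10\xi$.

In view of (14), inequality (11) follows from
$$\mu^*\ge f^*-30\xi-dG. \tag{15}$$
If $f^*\le30\xi$, then (15) holds because $\mu^*\ge0$. If $a^*\in\mathcal A_{j+1}$, it holds because $\mu^*\ge f(a^*)-\xi$. So assume that $f^*>30\xi$ and that $a^*\in\mathcal A_i\setminus\mathcal A_{i+1}$ for some $i\le j$. By (13), it suffices to prove
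$$f(a^*)-\mu(a^*)\le7dr_i+4\xi+d\,\eta_i\,e(n_i). \tag{16}$$

Let $\mathcal N=\mathrm{Net}(\mathcal A_i,z_j,N_i)$. Each $a\in\mathcal N$ received a level-$i$ query in the audit of phase $j$. If $\nu_a$ is TN, its answer $L$ satisfies
$$f(a)\le L+r_i\le\mu(a)+r_i. \tag{17}$$

*Case $\eta_i=0$.* Here $\mathcal N=\mathcal A_i$ contains $a^*$, and (17) gives (16).

*Case $\eta_i=1$.* Here (12) gives (16).

*Case $0<\eta_i<1$.* This forces $\lambda>0$, so Assumption 2 is in force and (17) holds on all of $\mathcal N$. Inequality (4) holds for $\mathcal S=\mathcal A_i$ and $z=z_j$ with coefficient $\eta_i$. (It is trivial if $\mathcal N=\mathcal A_i$.) Since $f(z_j)\ge f^*>0$, we can define
$$\zeta=\frac{f(z_j)-\mu(z_j)}{f(z_j)},\qquad g=f-\mu-\zeta f .$$
The function $g$ is linear, $g(z_j)=0$, and $|\zeta|\le\xi/f^*$. By (14) and $f^*>30\xi$,
$$|\zeta f|\le\frac\xi{f^*}\,(f^*+30dr_i)\le\xi+dr_i\qquad\text{on }\mathcal A_i.$$
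Thus $g\le2dr_i+\xi$ on $\mathcal N$ by (17), and $|g|\le2dr_i+\xi+d\,e(n_i)$ on $\mathcal A_i$ by (12). Inequality (4) now yields
$$g(a^*)\le3(2dr_i+\xi)+d\,\eta_i\,e(n_i).$$
Adding $\zeta f(a^*)\le\xi+dr_i$ gives (16). This completes the proof of (11).

**Part IV: Summing the regret.** A level-$i$ query plays an action of $\mathcal A_i$. If $i\ge1$, the run has already completed phase $i-1$. By (11) and $n_i\le2n_{i-1}$, the action has gap at most
$$\frac{246\,d\,\Gamma_*}{n_i}+dG. \tag{18}$$
For $i=0$ the same bound holds, since $\Delta\le\sigma\le e(m_0)\le\Gamma_*/n_0$.

Within one run, the number of rounds spent on level-$i$ queries, complete or not, is at most
$$2d\lceil n_i\rceil+2(J+1)N_im_i\le(4d+2J+2)\,n_i.$$
There are at most $J+1$ levels and $(J+1)(2J+3)$ runs. The term $dG$ in (18) is paid in at most $T$ rounds overall. Including Part II and the failure event,
$$R_T\le\sigma+8d(J+1)\Gamma_*+246\,d\,(4d+2J+2)(J+1)^2(2J+3)\,\Gamma_*+dTG.$$
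Finally, $J+1=O(\log T)$ and $\bar\sigma=O(\sigma\sqrt{\log T})$. We have $\Gamma_*\le\bar\sigma\Phi_\epsilon(n)$, and (10) gives $TG\le C_0\sqrt d\,\bar\sigma\Phi_\epsilon(n)$. The theorem follows. ∎

**Proof of Corollary 5.** By Theorems 1 and 4, it suffices to compute $\min_n\Phi_\epsilon(n)$. With $N=\min\{n,K\}$, the function $A(n)=N^\alpha n^{1-\alpha}$ is continuous and increasing, and $B(n)=TN^{-\lambda}n^{-\alpha}$ is continuous and decreasing. Since $A(1)\le B(1)$ and $A(T)\ge B(T)$, they cross at some $n_0\in[1,T]$, with common value $V$. Hence
$$\max\{T^{1-\alpha},V\}\le\min_n\Phi_\epsilon(n)\le3\max\{T^{1-\alpha},V\}.$$
With $N_0=\min\{n_0,K\}$, we have $V=A(n_0)^\alpha B(n_0)^{1-\alpha}=T^{1-\alpha}N_0^\kappa$.

Let $\bar n=T^{1/(1+\alpha+\lambda)}$. If $\bar n\le K$, then $A(\bar n)=B(\bar n)$, so $N_0=\bar n$. Otherwise $A(K)<B(K)$, so $N_0=K$. This proves the formula.

For the last claim, $\kappa\le0$ is equivalent to $2/(d-3)\ge\alpha^2/(1-\alpha)=\epsilon^2/(1+\epsilon)$. ∎

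**Proof of Corollary 6.** For the first part, pad to $d=4$ if necessary. Then $\lambda\ge1/2\ge\alpha$. The stated budget satisfies $n=T/N$, so for every $\epsilon$,
$$\Phi_\epsilon(n)=T^{1-\alpha}\big(1+N^{2\alpha-1}+N^{\alpha-\lambda}\big)\le3T^{1-\alpha}.$$
Theorem 4 gives the claim.

For the second part, $K\ge T$ implies $N=n$, so $\Phi_1(n)=\sqrt T+n+Tn^{-1/2-\lambda}$. Let $\bar n=T^{1/(3/2+\lambda)}=T^{2(d-3)/(3d-5)}$, which exceeds $\sqrt T$ for $d\ge8$. Then $\Phi_1(n)\ge\bar n$ for all $n$, and $\Phi_1(\bar n)\le3\bar n$. Theorems 1 and 4 conclude the proof. ∎
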